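# Mix Sparse Recovery under Unknown Misalignment: Threshold and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of a mix sparse vector from Gaussian measurements that are misaligned with the dictionary by an unknown increasing map. The vector has $N$ groups of size $d$, at most $S$ nonzero groups and at most $s$ nonzero entries. Put $n=Nd$ and $\Lambda=\min\{n,S^2d,s^2\}$. In the theoretical part, we grade misalignments by a roughness exponent $\alpha\in[1/2,1)$ and prove that low-degree polynomials cannot detect the signal from polynomially fewer than $\Lambda^{1/(2-2\alpha)}$ observations. In the algorithmic part, we give an iterative alignment algorithm with continuation that reaches this sample size in polynomial time, up to one logarithmic factor. It tolerates noise of the same order as the signal and leads to exact recovery in the absence of noise. For vectors without sparsity, no logarithm is lost. In particular, if any fixed fraction of the responses is deleted at unknown random positions, linear regression in dimension $n$ is solvable in polynomial time from $O(n)$ measurements, which is the optimal order.

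**Keywords** mix sparse optimization, misalignment, unlabeled ordered sampling, deletion channel, continuation technique, low-degree polynomials

## 1 Introduction

Sparse optimization estimates a structured vector from a linear system $b=Ax+\varepsilon$. This presupposes that one knows which row of $A$ produced each entry of $b$. The assumption fails when the wavelength axis of a spectrometer drifts [17], or when samples are lost without notice. The order of the samples survives, but their positions do not. This leads to the model

$$b_i=\langle a_{\pi(i)},\bar x\rangle+\varepsilon_i,\qquad i=1,\dots,m, \tag{1.1}$$

where $a_1,\dots,a_M$ are the rows of a known matrix $A\in\mathbb R^{M\times n}$. Both $\bar x$ and the strictly increasing map $\pi:[m]\to[M]$ are unknown. We call $\pi$ the misalignment. Throughout, $A$ has independent $N(0,1)$ entries, $\varepsilon\sim N(0,\sigma^2\mathbf I)$ is independent of $A$, and $(\bar x,\pi)$ is independent of both.

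### 1.1 Mix sparse structure and misalignment

Split the $n=Nd$ coordinates into $N$ groups of size $d$. For $1\le S\le N$ and $S\le s\le Sd$, the set of mix sparse vectors and its complexity are

$$\Sigma:=\{x:\|x\|_{2,0}\le S,\ \|x\|_0\le s\},\qquad H:=S\log\frac{eN}{S}+s\log\frac{eSd}{s}.$$

Here $\|x\|_{2,0}$ counts nonzero groups. Sparse vectors, group sparse vectors and $\mathbb R^n$ itself are special cases. When $\pi$ is known, $H$ governs the sample size and the minimax error; see [3].

Hu, Lu, Yang and Zhang [10] studied $\ell_{2,0}+\ell_0$ regularization for this structure and solved it by thresholding with continuation. Their application is absorption spectroscopy, in which concentrations and wavelength misalignment must be found together. They include one copy of the dictionary for every candidate deformation, using a grid of 25 affine maps. Such an enumeration needs a short list of deformations, whereas deleting a fixed fraction of the samples creates exponentially many. We ask for which misalignments, and from how many observations, the joint problem is tractable.

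### 1.2 Regression without correspondence

Model (1.1) was introduced, without sparsity, by Haghighatshoar and Caire [6] under the name unlabeled ordered sampling. They developed a restricted isometry property and an alternating minimization method. As far as we know, no polynomial-time method has been proved to succeed from $O(n)$ measurements without a good initial point when a fixed fraction of them is deleted.

More is known when $\pi$ need not be increasing. Uniqueness is treated in [19], statistical limits in [13, 16], and sparse signals in [21]. Efficient recovery is available when most responses are in their correct positions [18], or by lattice reduction when all responses are present and noiseless [9]. Neither case covers deletions, since one deletion displaces every later response.

### 1.3 Aims of this paper

We give a misalignment roughness $\alpha$ if it departs from an affine map by about $T^\alpha$ over $T$ consecutive samples; see Definition 2.1. Random deletions have $\alpha=1/2$, and arbitrary misalignments have $\alpha=1$. Put

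$$\Lambda:=\min\{n,\ S^2d,\ s^2\},\qquad \beta:=\frac1{1-\alpha}.$$

For $\alpha\in[1/2,1)$ we prove the following.

(i) A polynomial-time algorithm estimates the direction of $\bar x$ from $O(\Lambda^{\beta/2}\log(en))$ observations, and also from $O(n^{\beta/2})$ observations (Theorem 3.1). If $\sigma=0$, then $\bar x$ is recovered exactly (Theorem 4.1).

(ii) If $m\le\Lambda^{\beta/2-\eta}$ for a fixed $\eta>0$, then polynomials of degree up to a power of $\Lambda$ cannot even detect the signal (Theorem 2.1 and Corollary 2.1).

(iii) With unlimited computation, $O(H)$ observations suffice (Proposition 3.1).

For random deletions, the results read as follows. The last column is matched by the lower bound in its polynomial order.

| Structure | Unlimited computation | Polynomial time |
|---|---|---|
| none | $n$ | $n$ |
| group sparse | $S(d+\log(eN/S))$ | $\min\{n,\ S^2(d+\log n)\}$ |
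| sparse | $s\log(en/s)$ | $\min\{n,\ s^2\log n\}$ |

The first row needs explanation. Random deletions leave positions uncertain by about $\sqrt m$. Averaging over blocks of that length gives only $\sqrt m$ usable equations, which suggests that $m\approx n^2$ is needed. However, a very weak estimate already improves the alignment. Blocks of length $w$ give an estimate whose squared correlation with $\bar x$ is about $m/(wn)$. The drift stays below $w$ over a window of length $w^2$, which contains $w$ blocks. The signal-to-noise ratio for locating that window is therefore about $m/n$, *at every scale $w$*. If $m/n$ is a large constant, one can descend through all scales. Different scales use orthogonal frequency bands of $A$, so no new observations are needed along the way.

Several ingredients have predecessors. Alternating alignment and reconstruction at increasing resolution is the frequency marching method of cryo-electron microscopy [1]. Piecewise linear warps are optimized by dynamic programming in [15], and block sums are used for alignment under deletions in [7]. Fresh randomness in each round is a device from [14], and Gaussian cloning appears in [2]. The lower bound uses the low-degree method [8, 11], with a calculation akin to that for sparse PCA [5].

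The lower bound is a theorem about polynomials. For general efficient algorithms it is evidence, not a proof. Our results concern Gaussian dictionaries, the constants and the degree of the running time are large, and we report no numerical experiments.

### 1.4 Notations and organization

We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean and operator norms. The vector $x_{\mathcal I}$ equals $x$ on $\mathcal I$ and zero elsewhere. For an injective map $\tau$ from a subset of $[m]$ to $[M]$, define $E_\tau\in\mathbb R^{M\times m}$ by $E_\tau e_i=e_{\tau(i)}$ on the domain of $\tau$, and $E_\tau e_i=0$ otherwise. Thus $b=E_\pi^\top A\bar x+\varepsilon$. Unless stated otherwise, $c,C>0$ depend only on the parameters $\alpha,K$ below.

We use Gaussian concentration for Lipschitz functions and the Hanson–Wright inequality [20]. The latter states that, for a standard Gaussian vector $\xi$, with probability at least $1-2e^{-t}$,

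$$|\xi^\top\Gamma\xi-\operatorname{tr}\Gamma|\le C\|\Gamma\|\big(\sqrt{t\operatorname{rank}\Gamma}+t\big). \tag{1.2}$$

Section 2 introduces the regularity condition and proves the lower bound. Section 3 presents the algorithm and its recovery bound. Section 4 treats exact recovery.

## 2 Regularity condition and lower bound

### 2.1 Regular and dispersed misalignments

The algorithm needs the first condition below, and the lower bound needs the second.

**Definition 2.1.** *Let $\alpha\in[1/2,1]$ and $K\ge1$. The map $\pi$ is $(\alpha,K)$-regular if $M\le Km$ and there is $\mu\in\mathbb R$ such that, for every power of two $1\le T\le m/\log M$,*

$$\sum_{l=2}^{\lfloor m/T\rfloor}\omega_l(T)\le KmT^{\alpha-1},\qquad \omega_l(T):=\max_{(l-1)T\le i,i'\le lT}|\pi(i)-\pi(i')-\mu(i-i')|. \tag{2.1}$$

**Definition 2.2.** *Let $\Theta\ge1$. A random map $\pi$ is $(\alpha,\Theta)$-dispersed if, for all $0=i_0<i_1<\dots<i_k\le m$ and all integers $t_1,\dots,t_k$,*

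$$\mathbb P\big(\pi(i_l)=t_l\text{ for all }l\big)\le\prod_{l=1}^k\Theta\,(i_l-i_{l-1})^{-\alpha}.$$

Neither the slope $\mu$ nor the offset is given to the algorithm. When $M\le Km$, rounded affine maps are regular for every $\alpha$, and every increasing map is $(1,K)$-regular.

**Proposition 2.1.** *Delete each positive integer independently with probability $\delta\in(0,1)$, and let $\pi$ list the survivors. There are $K,\Theta$ depending only on $\delta$ such that the following hold.*

(i) *For large $M$, the list of survivors in $[M]$ is $(1/2,K)$-regular with probability at least $1-M^{-2}$.*

(ii) *For each $m$, the list of the first $m$ survivors is $(1/2,\Theta)$-dispersed.*

*Proof.* Constants in this proof depend on $\delta$. The gaps of $\pi$ are independent geometric variables with mean $\mu=1/(1-\delta)$. By the local limit theorem, a sum of $g$ gaps has no atom larger than $C/\sqrt g$. This gives (ii).

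A centered gap has moment generating function at most $e^{C\lambda^2}$ for $|\lambda|\le c$. Doob's $L^2$ inequality, applied to exponentials of the centered partial sums, gives $\mathbb E\exp(c\,\omega_l(T)/\sqrt T)\le C$. For fixed $T$, the variables $\omega_l(T)$ are independent. Hence, with $J=\lfloor M/T\rfloor$ and $K'$ large,

$$\mathbb P\Big(\sum_{l=2}^J\omega_l(T)>K'J\sqrt T\Big)\le e^{-4J}.$$

Sum this over the powers of two $T\le M/\log M$. The number $m$ of survivors in $[M]$ is at least $M/(2\mu)$ except with probability $e^{-cM}$. So (i) holds with $K=2\mu K'$. □

**Proposition 2.2.** *Let $\alpha\in[1/2,1]$, $M=3m$ and $Z:=\sum_{0\le j\le\log_2m}2^{-j(1-\alpha)}$. There is a random misalignment that is always $(\alpha,6)$-regular and is $(\alpha,8Z)$-dispersed.*

*Proof.* Let $\chi(t)=(1-|t|)_+$, and let $\xi_{j,l}$ be independent and uniform on $[0,1]$. Define

$$W(i):=\frac1Z\sum_{0\le j\le\log_2m}2^{j\alpha}\sum_{l\in\mathbb Z}\xi_{j,l}\,\chi(2^{-j}i-l),\qquad \pi(i):=2i+\lfloor W(i)\rfloor.$$

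The inner sum takes values in $[0,1]$ and is $2^{-j}$-Lipschitz. Thus $W$ is 1-Lipschitz and $0\le W\le m$, so $\pi$ maps $[m]$ strictly increasingly into $[3m]$. With $\mu=2$,

$$\omega_l(T)\le1+Z^{-1}\sum_j2^{j\alpha}\min\{1,2^{-j}T\}\le1+\frac{T^\alpha}{1-2^{-\alpha}}+T^\alpha\le6T^\alpha.$$

Now fix $i_1<\dots<i_k$. For each gap $g=i_l-i_{l-1}\ge2$, take $2^j\in(g/4,g/2]$ and select a hat function of that scale whose value at $i_l$ is at least $1/2$. It vanishes at $i_1,\dots,i_{l-1}$. Condition on all unselected coefficients and reveal the selected ones in order. At its turn, $W(i_l)$ is uniform on an interval of length at least $g^\alpha/(8Z)$. So $\pi(i_l)$ takes a given value with conditional probability at most $8Zg^{-\alpha}$. For $g=1$ this bound is trivial. □

### 2.2 Lower bound for low-degree polynomials

We draw $\bar x$ as follows. Put $r=\lfloor s/S\rfloor$, $N'=\lfloor N/S\rfloor$ and $d'=\lfloor d/r\rfloor$. Choose one group uniformly from each of $S$ disjoint sets of $N'$ groups. In each chosen group, choose one coordinate uniformly from each of $r$ disjoint sets of $d'$ coordinates. Give these coordinates independent uniform values $\pm(Sr)^{-1/2}$. Then $\bar x\in\Sigma$ and $\|\bar x\|=1$.

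Let $\mathbb P_1$ be the law of $(A,b)$ with this $\bar x$, an independent random $\pi$, and $\sigma=0$. Under $\mathbb P_0$, the vector $b\sim N(0,\mathbf I)$ is independent of $A$. In the case of Proposition 2.1(ii), $A$ has infinitely many rows.

**Lemma 2.1.** *Let $\rho$ be the inner product of two independent copies of $\bar x$. Its odd moments vanish, and $\mathbb E\rho^k\le(3k/\sqrt\Lambda)^k$ for even $k\ge2$.*

*Proof.* The number $G$ of common groups is $\mathrm{Bin}(S,1/N')$. Given $G$, the number $Y$ of common coordinates is $\mathrm{Bin}(rG,1/d')$. Given $Y$, the variable $Sr\rho$ is a sum of $Y$ independent signs. A binomial variable has $L^q$ norm at most its mean plus $q$. Applying this twice gives

$$\frac{\|Y\|_{L^q}}{(Sr)^2}\le\frac{(r/d')(S/N'+q)+q}{(Sr)^2}\le\frac4n+\frac{2q}{S^2d}+\frac{4q}{s^2}\le\frac{10q}\Lambda.$$

By Khintchine's inequality, $\mathbb E\rho^{2q}\le(2q)^q(10q/\Lambda)^q$. □

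**Theorem 2.1.** *Let $\pi$ be $(\alpha,\Theta)$-dispersed and $D\ge1$. With a suitable $C=C(\alpha)$, put*

$$\vartheta:=\frac{C\Theta\,(m+D)^{1-\alpha}D^\alpha}{\sqrt\Lambda}\quad\text{if }\alpha<1,\qquad \vartheta:=\frac{C\Theta D\log(2m)}{\sqrt\Lambda}\quad\text{if }\alpha=1.$$

*If $\vartheta\le1/2$, then every polynomial $f(A,b)$ of degree at most $D$ satisfies*

$$|\mathbb E_1f-\mathbb E_0f|\le2\vartheta\sqrt{\operatorname{Var}_0f}. \tag{2.2}$$

*Proof.* Let $\mathsf h$ denote normalized Hermite polynomials. The products

$$\mathsf h_{\gamma,\nu}:=\prod_t\mathsf h_{\gamma_t}(a_t)\prod_i\mathsf h_{\nu_i}(b_i)$$

form an orthonormal basis under $\mathbb P_0$, where each $\gamma_t$ is a multi-index. By the Cauchy–Schwarz inequality, it suffices to bound the sum of $(\mathbb E_1\mathsf h_{\gamma,\nu})^2$ over nonconstant basis elements with $|\gamma|\le D$.

For a unit vector $x$,

$$\mathsf h_k(\langle a,x\rangle)=\sum_{|\kappa|=k}\sqrt{k!/\kappa!}\;x^\kappa\,\mathsf h_\kappa(a).$$

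Thus, given $(\bar x,\pi)$, the mean of $\mathsf h_{\gamma,\nu}$ vanishes unless $|\gamma_{\pi(i)}|=\nu_i$ for all $i$ and $\gamma_t=0$ off the range of $\pi$. In that case the mean is $\prod_i\sqrt{\nu_i!/\gamma_{\pi(i)}!}\;\bar x^{\gamma_{\pi(i)}}$.

Express the squared mean through two independent copies $(\bar x,\pi)$ and $(\bar x',\pi')$. A nonzero term requires $\pi(\operatorname{supp}\nu)=\pi'(\operatorname{supp}\nu)$. Both maps are increasing, so they must agree on $\operatorname{supp}\nu$. When they do, the multinomial theorem shows that the sum over $\gamma$ is $\rho^{|\nu|}$. The quantity to be bounded is therefore

$$\sum_{k=1}^D\mathbb E\rho^k\cdot\mathbb E\mathcal N_k,$$

where $\mathcal N_k$ counts the sequences $i_1\le\dots\le i_k$ in $[m]$ on which $\pi=\pi'$.

Describe such a sequence by its gaps $g_l=i_l-i_{l-1}$, with $i_0=0$. For $\alpha<1$, use Definition 2.2 and $\mathbf 1\{\sum g_l\le m\}\le e^k\prod e^{-g_lk/m}$ to obtain

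$$\mathbb E\mathcal N_k\le e^k\Big(1+\Theta\sum_{g\ge1}g^{-\alpha}e^{-gk/m}\Big)^k\le\Big(C\Theta\Big(\frac{m+k}k\Big)^{1-\alpha}\Big)^k.$$

For $\alpha=1$, summing each gap up to $m$ gives $\mathbb E\mathcal N_k\le(C\Theta\log(2m))^k$. By Lemma 2.1, the total is at most $\sum_{k\ge2}\vartheta^k\le2\vartheta^2$. □

We say that degree $D$ *fails* if (2.2) holds with $\vartheta\to0$.

**Corollary 2.1.** *Let $\Lambda\to\infty$.*

(i) *Fix $\alpha\in[1/2,1)$ and $0<\eta<\beta/2$. If $m\le\Lambda^{\beta/2-\eta}$, then degree $\Lambda^{\eta/\beta}$ fails for the $(\alpha,6)$-regular misalignments of Proposition 2.2. For $\alpha=1/2$, it also fails for random deletions at any fixed rate.*

(ii) *If $m$ is bounded by a polynomial in $\Lambda$, then degree $\Lambda^{1/3}$ fails for some distribution of increasing maps $[m]\to[3m]$.*

*Proof.* Combine Theorem 2.1 with Propositions 2.1 and 2.2. Note that $Z=O(1)$ for $\alpha<1$, and $Z=O(\log(2m))$ for $\alpha=1$. □

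Assertion (ii) indicates that an efficient algorithm needs some regularity of $\pi$.

## 3 Iterative alignment algorithm with continuation

Throughout this section, $\alpha\in[1/2,1)$, the map $\pi$ is $(\alpha,K)$-regular, $\bar x\in\Sigma\setminus\{0\}$, and $\sigma\le K\|\bar x\|$. The algorithm knows $\alpha,K,S,s$ and the groups. It is invariant under positive scaling of $b$, so the proofs assume $\|\bar x\|=1$.

By appending independent Gaussian rows and replacing $K$ by $4K$, we may assume that $M$ is a power of 4. Put $L:=\log(Mn)$. Our sample size conditions allow us to assume $L\ge32$.

### 3.1 Frequency bands and candidate alignments

Let $\kappa$ be the smallest power of two with $\kappa\ge64K$. Level $j$ has block length $w_j:=4^j$ and mesh $h_j:=w_j/\kappa$. When $h_j\ge64K$, its window length $T_j$ is the largest power of two with $64KT_j^\alpha\le h_j$. Put

$$J_j:=\lfloor m/T_j\rfloor,\qquad k_j:=m/w_j,\qquad B_j:=T_j/w_j.$$

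These count windows, blocks, and blocks per window. The definitions give

$$4\le T_{j+1}/T_j\le32,\qquad 1\le B_{j+1}/B_j\le8,\qquad w_j\asymp T_j^\alpha,\qquad T_j\asymp B_j^\beta. \tag{3.1}$$

Call $j$ *admissible* if $h_j\ge64K$ and $w_j\le T_j\le m/L$. We omit the subscript when the level is fixed. At an admissible level, $h$ divides $T$, and

$$J\ge\lfloor L\rfloor,\qquad \max\{J,L\}\le k/B. \tag{3.2}$$

Let $U_w$ average a vector in $\mathbb R^M$ over consecutive blocks of length $w$, and set $P_j:=U_{w_j}-U_{4w_j}$. These are orthogonal projections with $P_iP_j=0$ for $i\ne j$, and $\operatorname{rank}P_j\le Kk_j$. The entry $P_j(t,t')$ equals $3/(4w)$ if $t,t'$ lie in the same block of length $w$. Otherwise it is $-1/(4w)$ or $0$.

A candidate alignment is given by knots $t_1,\dots,t_J\in h\mathbb Z\cap[0,M]$ such that $t_l-t_{l-1}\ge T$ and

$$\sum_{l=2}^J|t_l-t_{l-1}-\bar t\,|\le3Jh\quad\text{for some }\bar t\in h\mathbb Z\cap[0,M]. \tag{3.3}$$

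The knots define a strictly increasing map on $\{T+1,\dots,JT\}$ by

$$\tau((l-1)T+i):=t_{l-1}+\lfloor i(t_l-t_{l-1})/T\rfloor,\qquad 1\le i\le T,\quad 2\le l\le J.$$

Let $\mathcal C_j$ be the set of these maps. We measure their quality by the overlap

$$\Omega_j(\tau):=\operatorname{tr}(P_jE_\tau E_\pi^\top)=\sum_iP_j(\pi(i),\tau(i)).$$

**Lemma 3.1.** *At an admissible level, $|\mathcal C_j|\le e^{CJ}$ for an absolute constant $C$. Every $\tau\in\mathcal C_j$ has $\Omega_j(\tau)\ge-k/4$, and some $\tau_j^*\in\mathcal C_j$, determined by $\pi$, has $\Omega_j(\tau_j^*)\ge k/2$.*

*Proof.* There are at most $(M+1)^2$ choices of $(t_1,\bar t\,)$, and at most $2^{5J}$ vectors in $\mathbb Z^{J-1}$ with $\ell_1$ norm at most $3J$. With (3.2), this gives the count. The second claim follows from the entries of $P_j$.

For the third, take $t_l=h\lfloor\pi(lT)/h\rfloor$. Since $h$ divides $T$, the increments are at least $T$. Let $\bar t$ be the point of $h\mathbb Z\cap[0,M]$ nearest to $\mu T$. Then $|t_l-t_{l-1}-\bar t\,|\le\omega_l(T)+2h$. By (2.1),

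$$\sum_l\omega_l(T)\le\frac{mh}{64T},$$

so (3.3) holds. On window $l$, we have $|\tau(i)-\pi(i)|\le\omega_l(T)+2h$.

Discard the indices $i$ of the following three kinds:

- those outside the domain of $\tau$, at most $2T\le m/16$;
- those in windows with $\omega_l(T)>h$, at most $m/64$;
- those with $\pi(i)$ within distance $3h$ of another block, at most $6hM/w\le6m/64$.

At least $3m/4$ indices remain. For each of them, $\tau(i)$ and $\pi(i)$ lie in the same block. Hence $\Omega_j(\tau)\ge9k/16-k/16=k/2$. □

### 3.2 The algorithm

Draw an independent copy $A'$ of $A$, and put $A^\pm:=A\pm A'$. These two matrices are independent. We align with $A^+$ and estimate with $A^-$, by means of

$$F_j(v,\tau):=\langle A^+v,P_jE_\tau b\rangle,\qquad z_j(\tau):=(A^-)^\top P_jE_\tau b.$$

Let $\mathbf T(z)$ be a nearest point to $z$ in $\Sigma$. Let $\mathbf N(z):=z/\|z\|$, with $\mathbf N(0):=e_1$.

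Let $C_0=C_0(K)\ge1$ be the constant of Lemma 3.2 below. Let $j_0$ be the first level with $h_j\ge64K$ and $B_j>(32C_0)^2$; it depends only on $\alpha,K$. Let $j_1$ be the last level with $T_j\le m/L$.

**Algorithm 3.1.** Start with an empty list $\mathcal V$.

1. Let $\mathcal I$ range over the singletons, the groups and $[n]$, and let $\tau_{j_1}$ range over $\mathcal C_{j_1}$. For each such pair, compute
$$\tau_{j-1}\in\arg\max_{\tau\in\mathcal C_{j-1}}F_{j-1}\big(\mathbf N(z_j(\tau_j)_{\mathcal I}),\tau\big),\qquad j=j_1,\dots,j_0+2.$$
Add the vectors $\mathbf N(\mathbf T(z_j(\tau_j)))$, for $j_0<j\le j_1$, to $\mathcal V$.
2. Maximize $F_{j_0}(v,\tau)$ over $\mathcal V\times\mathcal C_{j_0}$. For the maximizing $\tau$, return $\hat v:=\mathbf N(\mathbf T(z_{j_0}(\tau)))$.

The algorithm uses $(Mn)^{O(1)}$ arithmetic operations. Indeed, $J_{j_1}\le32L$, so the number of runs and the length of $\mathcal V$ are at most $e^{CL}$. The score $F_j(v,\tau)=\sum_ib_i(P_jA^+v)_{\tau(i)}$ is a sum of terms that each depend on two consecutive knots. For each $\bar t$, dynamic programming maximizes it, with the current knot and the partial sum in (3.3) as the state. Finally, $\mathbf T$ is computed by sorting within groups and dynamic programming over the numbers of groups and entries used.

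### 3.3 Analysis of one level

Put $Q:=\mathbf I-\bar x\bar x^\top$. Let $\mathcal F_j$ be generated by $A^\pm\bar x$, $\varepsilon$, and the matrices $P_iA^\pm Q$ for $i>j$. Then $b$ and everything computed at levels above $j$ are $\mathcal F_j$-measurable. Since the bands are orthogonal,

$$\mathcal F_j,\quad P_jA^+Q,\quad P_jA^-Q\quad\text{are independent.} \tag{3.4}$$

**Lemma 3.2.** *There is $C_0=C_0(K)\ge1$ with the following property. Let $j$ be admissible, and let $\mathcal W$ be an $\mathcal F_j$-measurable list of at most $e^J$ unit vectors. With probability at least $1-e^{-2L}$, for all $\tau\in\mathcal C_j$ and $v\in\mathcal W$,*

$$|\langle A^\pm\bar x,P_jE_\tau b\rangle-\Omega_j(\tau)|\le\frac{C_0k}{\sqrt B},\qquad\|P_jE_\tau b\|\le C_0\sqrt k,\qquad|F_j(Qv,\tau)|\le\frac{C_0k}{\sqrt B}. \tag{3.5}$$

*Proof.* Both $\langle A^\pm\bar x,P_jE_\tau b\rangle$ and $\|P_jE_\tau b\|^2$ are quadratic forms in the standard Gaussian vector made of $A\bar x$, $A'\bar x$ and the normalized noise. Their matrices have norm at most $C(K)$ and rank at most $Kk$. Their means are $\Omega_j(\tau)$ and at most $C(K)k$, respectively. Apply (1.2) with $t$ a large multiple of $J$, and take a union bound using Lemma 3.1. Since $J\le k$ and $\sqrt{kJ}\le k/\sqrt B$, the first two bounds follow.

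By (3.4), given $\mathcal F_j$, the variable $F_j(Qv,\tau)$ is centered Gaussian with variance at most $2\|P_jE_\tau b\|^2$. A union bound over $\mathcal W\times\mathcal C_j$ gives the third bound. □

The next lemma shows that a correlation of order $B^{-1/2}$ is enough to align a level. An aligned level then yields a Gaussian observation of $\bar x$.

**Lemma 3.3.** *Let $j_0\le j\le j_1$. On the event (3.5), the following hold.*

(i) *If $v\in\mathcal W$ and $\langle v,\bar x\rangle\ge16C_0/\sqrt B$, then every maximizer $\tau$ of $F_j(v,\cdot)$ has $\Omega_j(\tau)\ge k/4$.*

(ii) *If some $v\in\mathcal W$ has $\langle v,\bar x\rangle\ge3/4$, then every maximizer $(v',\tau)$ of $F_j$ over $\mathcal W\times\mathcal C_j$ has $\Omega_j(\tau)\ge k/4$.*

*Moreover, let $\tau\in\mathcal C_j$ be determined by $\mathcal F_j$ and $P_jA^+$. There is a standard Gaussian vector $g$ such that, whenever (3.5) holds and $\Omega_j(\tau)\ge k/4$,*

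$$z_j(\tau)=\zeta(\bar x+\theta Qg)\quad\text{with }\zeta>0\text{ and }0\le\theta\le10C_0/\sqrt k. \tag{3.6}$$

*Proof.* By (3.5),

$$|F_j(v,\tau)-\langle v,\bar x\rangle\Omega_j(\tau)|\le2C_0k/\sqrt B.$$

In case (i), comparison with $\tau_j^*$ gives

$$\langle v,\bar x\rangle\Omega_j(\tau)\ge\langle v,\bar x\rangle k/2-4C_0k/\sqrt B\ge\langle v,\bar x\rangle k/4.$$

In case (ii), it gives $\langle v',\bar x\rangle\Omega_j(\tau)\ge3k/8-4C_0k/\sqrt B>k/4$. Hence $|\Omega_j(\tau)|>k/4$, and Lemma 3.1 excludes the negative sign.

For the last claim, the coefficient of $\bar x$ in $z_j(\tau)$ is $\zeta=\langle A^-\bar x,P_jE_\tau b\rangle\ge k/4-k/32\ge k/5$. The orthogonal component is $(P_jA^-Q)^\top P_jE_\tau b$. By (3.4), it has the form $\sqrt2\,\|P_jE_\tau b\|\,Qg$ with $g$ standard Gaussian. Now use (3.5). □

**Lemma 3.4.** *Let $g$ be standard Gaussian and let $\mathcal I\subseteq[n]$ be fixed. With probability at least $1-4e^{-2L}$,*

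$$|\langle Qg,\bar x_{\mathcal I}\rangle|\le2\sqrt L\,\|\bar x_{\mathcal I}\|,\qquad\|(Qg)_{\mathcal I}\|\le\sqrt{|\mathcal I|}+2\sqrt L, \tag{3.7}$$

$$\|\mathbf N(\mathbf T(\bar x+\theta Qg))-\bar x\|\le C\theta\sqrt{H+L}\quad\text{for all }\theta\ge0. \tag{3.8}$$

*Proof.* Gaussian concentration gives (3.7). The set $\Sigma$ is a union of at most $\binom NS\binom{Sd}s\le e^H$ coordinate subspaces of dimension $s$. So, except with probability $e^{-2L}$, we have $\langle Qg,y-\bar x\rangle\le C\sqrt{H+L}\,\|y-\bar x\|$ for all $y\in\Sigma$. The nearest point $y=\mathbf T(\bar x+\theta Qg)$ satisfies $\|y-\bar x\|^2\le2\theta\langle Qg,y-\bar x\rangle$. Normalization at most doubles the error. □

### 3.4 Recovery bound

Consider the partitions of $[n]$ into one part, into groups, and into singletons. A vector in $\Sigma$ is supported on at most $R$ parts of size $u$, where $(R,u)$ is $(1,n)$, $(S,d)$ or $(s,1)$, respectively. In each case,

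$$H\le2R(u+\log(en)). \tag{3.9}$$

Taking the minimum over these three pairs, define

$$m_\alpha:=\min_{(R,u)}R^\beta\big(u^{\beta/2}+\log(en)\big). \tag{3.10}$$

Since $\Lambda=\min R^2u$, we have $\Lambda^{\beta/2}\le m_\alpha\le2\Lambda^{\beta/2}\log(en)$. Also $m_\alpha\le2n^{\beta/2}$.

**Theorem 3.1.** *Let $\alpha\in[1/2,1)$ and $K\ge1$. There are constants $C_1,C_2$, depending only on $\alpha,K$, with the following property. Suppose that $\pi$ is $(\alpha,K)$-regular, $\bar x\in\Sigma\setminus\{0\}$, $\sigma\le K\|\bar x\|$ and $m\ge C_1m_\alpha$. Then, with probability at least $1-1/m$, the output of Algorithm 3.1 satisfies*

$$\Big\|\hat v-\frac{\bar x}{\|\bar x\|}\Big\|\le C_2\sqrt{\frac{H+\log m}m}. \tag{3.11}$$

*Proof.* Let $(R,u)$ attain (3.10). Some part $\mathcal I$ of the corresponding partition has $a:=\|\bar x_{\mathcal I}\|\ge R^{-1/2}$. We follow the run that starts from this $\mathcal I$ and $\tau_{j_1}=\tau_{j_1}^*$. This choice depends only on $(\bar x,\pi)$.

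*Step 1: the scales.* Let $j_*$ be the first level above $j_0$ with $B_j\ge(96C_0)^2R$. By (3.1), $B_{j_*}\asymp R$ and $T_{j_*}\asymp R^\beta$. Since $R\le n$, $M\le Km$ and $\beta\ge2$, we can make $m/(R^\beta(u+L))$ as large as we wish by increasing $C_1$. Consequently $j_*\le j_1$. By (3.9), we can also make

$$k_{j_*}\asymp mR^{1-\beta}$$

exceed any fixed multiple of $H+L$.

For $j_*<j\le j_1$, the condition $\alpha\ge1/2$ gives

$$k_jB_{j-1}\ge\frac{mT_j}{8w_j^2}\ge cmT_j^{1-2\alpha}\ge cm^{2/\beta}\ge(640C_0^2)^2R^2u, \tag{3.12}$$

provided that $C_1$ is large.

*Step 2: continuation.* At each level $j_*\le j\le j_1$ of this run, we impose the events of Lemmas 3.2 and 3.4. In Lemma 3.2, the list consists of the one vector received from level $j+1$, and is empty when $j=j_1$. We claim that $\Omega_j(\tau_j)\ge k_j/4$ at all these levels.

The claim holds at $j_1$ by Lemma 3.1. Suppose that it holds at some $j>j_*$. Then (3.6) applies, and (3.2) gives

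$$\theta\sqrt L\le10C_0/\sqrt{B_j}\le a/4.$$

By (3.7), the vector $y=(\bar x+\theta Qg)_{\mathcal I}$ satisfies

$$\langle y,\bar x\rangle\ge a^2/2,\qquad\|y\|\le3a/2+\theta\sqrt u.$$

The vector passed to level $j-1$ is $v=\mathbf N(y)$. By the choice of $j_*$ and (3.12),

$$0<\frac1{\langle v,\bar x\rangle}\le3\sqrt R+20C_0R\sqrt{u/k_j}\le\frac{\sqrt{B_{j-1}}}{32C_0}+\frac{\sqrt{B_{j-1}}}{32C_0}.$$

Lemma 3.3(i) now proves the claim at level $j-1$.

*Step 3: selection.* At level $j_*$, relations (3.6) and (3.8) show that the vector added to $\mathcal V$ lies within $C\sqrt{(H+L)/k_{j_*}}\le1/2$ of $\bar x$. Its inner product with $\bar x$ therefore exceeds $3/4$.

The whole list $\mathcal V$ is $\mathcal F_{j_0}$-measurable. Its length is at most $e^{CL}\le e^{J_{j_0}}$, because $J_{j_0}\asymp m$. Apply Lemmas 3.2, 3.3(ii) and 3.4 at level $j_0$ with $\mathcal W=\mathcal V$. Since $k_{j_0}\asymp m$, we obtain

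$$\|\hat v-\bar x\|\le C\sqrt{(H+L)/m}.$$

This implies (3.11), because $H\ge\log n$ and $M\le Km$. There are at most $L$ levels, so the failure probability is at most $5Le^{-2L}\le1/m$. □

The same selection step shows that the extra observations are needed only for computational reasons.

**Proposition 3.1.** *If running time is unrestricted, then (3.11) can be achieved with probability at least $1-1/m$ whenever $m\ge CH$.*

*Proof.* Take a $1/2$-net of the unit sphere in each coordinate subspace of $\Sigma$. Their union has at most $e^H5^s\le e^{3H}$ points. Run the second step of Algorithm 3.1 with this list. For large $C$, level $j_0$ is admissible and $3H\le J_{j_0}$, so Step 3 above applies. □

**Remark 3.1.** The testing problem of Section 2.2 is no harder than estimation when $m\ge CH$. Suppose that any method returns a unit vector $v\in\Sigma$ with $\langle v,\bar x\rangle\ge3/4$ under $\mathbb P_1$. The last bound in (3.5) extends from the net above to all unit vectors of $\Sigma$, at the cost of a factor 2. Hence $\max_\tau F_{j_0}(v,\tau)>k_{j_0}/4$ with high probability. Under $\mathbb P_0$, the same argument with $Q=\mathbf I$ bounds this statistic by $k_{j_0}/16$. So an efficient estimator gives an efficient test.

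## 4 Exact recovery

We now take $\sigma=0$. Fix the partition attaining (3.10), and let $\|y\|_{\mathcal P}$ be the sum of the Euclidean norms of $y$ over its parts. The following procedure first matches almost all observations. It then treats the remaining mismatches as gross errors, in the manner of $\ell_1$ decoding [4].

**Algorithm 4.1.** Let $\hat v$ be the output of Algorithm 3.1, and put $\tilde x:=\|b\|\hat v/\sqrt m$. By dynamic programming, find a strictly increasing $\hat\pi:[m]\to[M]$ minimizing $\|b-E_{\hat\pi}^\top A\tilde x\|$. With $c_1:=1/(200K)$, solve the convex problem

$$\min_{x\in\mathbb R^n}\ \|b-E_{\hat\pi}^\top Ax\|_1+\frac{c_1m}{\sqrt R}\|x\|_{\mathcal P}. \tag{4.1}$$

**Lemma 4.1.** *Let $\|\bar x\|=1$ and $\eta\in(0,1)$. There is $\epsilon_0=\epsilon_0(\eta,K)>0$ such that the following holds with probability at least $1-e^{-m}$. Every strictly increasing $\tau:[m]\to[M]$ with $\|(E_\tau-E_\pi)^\top A\bar x\|\le\epsilon_0\sqrt m$ differs from $\pi$ at no more than $\eta m$ indices.*

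*Proof.* Fix $\tau$ that differs from $\pi$ at more than $\eta m$ indices. Each pair $\{\pi(i),\tau(i)\}$ meets at most two others. So at least $\eta m/3$ of the pairs with $\pi(i)\ne\tau(i)$ are disjoint. The corresponding differences of entries of $A\bar x$ are independent $N(0,2)$ variables. For $\epsilon_0<1$, the Chernoff bound with parameter $\epsilon_0^{-2}$ shows that their squares sum to at most $\epsilon_0^2m$ with probability at most $e^m\epsilon_0^{\eta m/3}$. Take a union bound over at most $2^{Km}$ maps, and choose $\epsilon_0$ small. □

**Lemma 4.2.** *If $m\ge CR(u+\log(en))$, then with probability at least $1-e^{-cm}$:*

(i) *$\|Ay\|\le2\sqrt M\|y\|$ for all $y$ supported on at most $2R$ parts;*

(ii) *$\|Ay\|\le2\sqrt M(\|y\|+\|y\|_{\mathcal P}/\sqrt R)$ for all $y$;*

(iii) *$\|(Ay)_I\|_1\ge m\|y\|/(32K)$ whenever $I\subseteq[M]$, $|I|\ge m/2$ and $\|y\|_{\mathcal P}\le5\sqrt R\|y\|$.*

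*Proof.* A Gaussian $M\times2Ru$ matrix has expected norm at most $\sqrt M+\sqrt{2Ru}$. Concentration and a union bound over at most $n^{2R}$ supports give (i).

For (ii), sort the parts of $y$ by norm and cut them into batches of $R$. The norms of the batches sum to at most $\|y\|+\|y\|_{\mathcal P}/\sqrt R$. Apply (i) to each batch.

For (iii), put $\kappa_0=1/(4K)$ and $\psi(t)=\min\{|t|,\kappa_0\}$. A standard normal variable $\xi$ satisfies $\mathbb E\psi(\xi)\ge\kappa_0-\kappa_0^2$. Let $X$ be the supremum of

$$\Big|\sum_{t=1}^M\psi(\langle a_t,y\rangle)-M\,\mathbb E\psi(\xi)\Big|$$

over unit vectors with $\|y\|_{\mathcal P}\le5\sqrt R$. This set has Gaussian width at most $5\sqrt R(\sqrt u+\sqrt{2\log n})$. Symmetrization and the contraction inequality [12, Theorem 4.12] bound $\mathbb EX$ by $4\sqrt M$ times that width. Also, $X$ is $\sqrt M$-Lipschitz in $A$. Hence $X\le\kappa_0m/8$ with probability at least $1-e^{-cm}$. On this event, for every such $y$,

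$$\|(Ay)_I\|_1\ge M(\kappa_0-\kappa_0^2)-\frac{\kappa_0m}8-\kappa_0(M-|I|)\ge\frac{\kappa_0m}8.\qquad\square$$

**Theorem 4.1.** *Let $\alpha\in[1/2,1)$, let $\pi$ be $(\alpha,K)$-regular, and let $\bar x\in\Sigma\setminus\{0\}$ and $\sigma=0$. If $m\ge C(\alpha,K)\,m_\alpha$, then with probability at least $1-2/m$, the vector $\bar x$ is the unique solution of (4.1).*

*Proof.* Assume $\|\bar x\|=1$. Put $\eta=c_1^2/(16K)$, take $\epsilon_0$ from Lemma 4.1, and impose the events of Theorem 3.1 and Lemmas 4.1 and 4.2. We have $b\sim N(0,\mathbf I)$, and $H\le2m_\alpha$ by (3.9). Thus, for large $C$ and outside a further event of probability $e^{-cm}$,

$$\|\tilde x-\bar x\|\le\epsilon_0/(4\sqrt K).$$

The vector $\tilde x-\bar x$ is supported on at most $2R$ parts. By the optimality of $\hat\pi$ and Lemma 4.2(i),

$$\|(E_{\hat\pi}-E_\pi)^\top A\bar x\|\le2\|A(\tilde x-\bar x)\|\le\epsilon_0\sqrt m.$$

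Let $I=\{\hat\pi(i):\hat\pi(i)=\pi(i)\}$ and $I'=\{\hat\pi(i):\hat\pi(i)\ne\pi(i)\}$. Lemma 4.1 gives $|I'|\le\eta m$ and $|I|\ge m/2$.

Suppose that the objective in (4.1) is no larger at $\bar x+y$ than at $\bar x$. Since $\|\bar x+y\|_{\mathcal P}-\|\bar x\|_{\mathcal P}\ge\|y\|_{\mathcal P}-2\sqrt R\|y\|$, we get

$$\|(Ay)_I\|_1+\frac{c_1m}{\sqrt R}\|y\|_{\mathcal P}\le\|(Ay)_{I'}\|_1+2c_1m\|y\|.$$

By Lemma 4.2(ii),

$$\|(Ay)_{I'}\|_1\le\sqrt{\eta m}\,\|Ay\|\le\frac{c_1m}2\Big(\|y\|+\frac{\|y\|_{\mathcal P}}{\sqrt R}\Big).$$

Therefore

$$\|(Ay)_I\|_1+\frac{c_1m}{2\sqrt R}\|y\|_{\mathcal P}\le\frac52c_1m\|y\|.$$

It follows that $\|y\|_{\mathcal P}\le5\sqrt R\|y\|$ and $\|(Ay)_I\|_1\le m\|y\|/(80K)$. Lemma 4.2(iii) forces $y=0$. □

We close with the consequence for unlabeled ordered sampling.

**Corollary 4.1.** *Fix $\delta\in(0,1)$ and $\bar x\in\Sigma\setminus\{0\}$. Let $b$ be obtained by deleting each entry of $A\bar x$ independently with probability $\delta$, without revealing the positions. If*

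$$M\ge C(\delta)\min\big\{n,\ S^2(d+\log(en)),\ s^2\log(en)\big\},$$

*then Algorithms 3.1 and 4.1 recover $\bar x$ with probability $1-O_\delta(1/M)$. They use polynomially many arithmetic operations and one second-order cone program. The same holds if the retained positions form a uniformly random subset of size $(1-\delta)M$.*

*Proof.* Condition on the retained positions, and combine Proposition 2.1(i) with Theorem 4.1 for $\alpha=1/2$. A uniformly random subset arises by conditioning the number of survivors to equal its mode. That event has probability at least $1/(M+1)$, so regularity then fails with probability $O(1/M)$. □

For $\Sigma=\mathbb R^n$, the requirement is $M\ge C(\delta)n$. This is optimal up to the constant, since $n$ measurements are needed even when nothing is deleted.
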